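# THE EXACT CONVERGENCE CONDITION FOR THE PROXIMAL GRADIENT METHOD WITH UNEQUAL GRADIENT AND PROXIMAL PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal gradient method can be run with a stepsize $\alpha_k$ and a different proximal parameter $\beta_k$. The existing theory for $\beta_k/\alpha_k\to1$ needs a Sard-type assumption to conclude that all accumulation points are stationary. We determine which parameter sequences need no such assumption. For smooth-plus-convex objectives and a constant stepsize, all bounded runs have only stationary accumulation points if and only if $\beta_k/\alpha_k-1$ is the sum of a square-summable sequence and a sequence of bounded variation. The same condition characterizes convergence of the objective values. Its weighted form is sufficient for vanishing stepsizes, and necessary if the ratio varies slowly. The counterexamples live in $\mathbb R^{15}$, and the gradient of their smooth part has an arbitrarily small Lipschitz constant.

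**Key words.** proximal gradient method, nonconvex optimization, Sard condition, bounded variation.

**MSC codes.** 90C26, 90C30, 65K05

## 1. Introduction.

This paper concerns the problem

$$\min_{x\in D} f(x):=h(x)+g(x),\tag{1.1}$$

where $h:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, $g:\mathbb R^n\to\mathbb R$ is convex, and $D$ is closed and convex. The proximal gradient method alternates a gradient step on $h$, with stepsize $\alpha_k$, and a proximal step on $g$, with parameter $\beta_k$. Usually $\beta_k=\alpha_k<2/L$. Then $f$ decreases, and stationarity of accumulation points requires no further structure of $f$ [3, Chapter 10].

Solodov [17] allowed the two parameters to differ, in a framework with vanishing stepsizes that also covers nonsmooth and incremental methods. His requirement is that the mismatch

$$\delta_k:=\beta_k/\alpha_k-1$$

tend to zero. All accumulation points of a bounded run are then stationary, provided that the set of stationary values of $f$ is nowhere dense. Atenas and Solodov [1] extend this approach to other splitting methods.

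For (1.1), the assumption on stationary values is superfluous when $\delta_k\equiv0$. We ask for which mismatches it is superfluous. Iteration $k$ is an ordinary step for $h+(1+\delta_k)g$, so we are also asking which schedules for a regularization weight, as in continuation methods [10], are safe without convexity. (A constant mismatch changes the problem being solved; see [7].)

The answer is the condition

$$\delta_k=u_k+v_k,\qquad \sum_k\alpha_ku_k^2<\infty,\qquad\sum_k|v_{k+1}-v_k|<\infty .\tag{C}$$

It says that the mismatch has finite total-variation denoising energy in the sense of Rudin, Osher and Fatemi [16]. For a constant stepsize, we prove that (C) is necessary and sufficient among all sequences $\delta_k\to0$. For vanishing stepsizes we prove the same among slowly varying sequences, and show that some such restriction is needed. In particular, the assumption on stationary values cannot be removed from [17], even for smooth $h$ and linear $g$.

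Sufficiency combines two standard arguments: absorbing small gradient errors [5, 13], and letting the merit function follow a parameter, as in [6]. The contribution is necessity.

The closest earlier results are counterexamples for other dynamics. Whitney [21] found a function that is not constant on a connected set of critical points, and Hurley [11] showed that gradient flows can have noncritical chain recurrent points. For subgradient methods, nonstationary behavior is exhibited in [8] for Lipschitz functions and in [15] for path-differentiable ones. Tao [18] shows that iterates of variable-smoothing methods need not converge. Here the perturbation is a scalar sequence given in advance, and a counterexample must be produced for every sequence that violates (C). I know of no earlier characterization of this kind.

The construction turns the oscillation of $\delta_k$ into an ascent along a Whitney arc, much as a ratchet rectifies an oscillating force [14]. As is common in worst-case analysis [19], the iterates are designed first and the function is interpolated afterwards.

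We use the following notation. A point $x\in D$ is stationary if $0\in\nabla h(x)+\partial g(x)+N_D(x)$, where $N_D$ is the normal cone. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. Finally,

$$t_k=\sum_{j<k}\alpha_j,\qquad\sigma(\tau)=\sin^2(\pi\tau/2),\qquad w_+=\max\{w,0\}.$$

## 2. Description of the algorithm.

The positive sequences $\{\alpha_k\}$ and $\{\beta_k\}$ are fixed in advance, and $x^0\in D$.

**ALGORITHM 2.1. [Proximal Gradient Method with Unequal Parameters]**

1. Given $x^k$, let $x^{k+1}$ be the solution of
$$\min_{x\in D}\ \beta_kg(x)+\tfrac12\|x-(x^k-\alpha_k\nabla h(x^k))\|^2.\tag{2.1}$$
2. Increase $k$ by one and repeat.

This is Algorithm 2.2 of [17] with one component, exact subproblems and no momentum. Throughout, we assume that

$$2/L>\alpha_0\ge\alpha_1\ge\cdots,\qquad\sum_k\alpha_k=\infty,\qquad\delta_k\to0.\tag{2.2}$$

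We also need approximate runs. Let $D=\mathbb R^n$ and let $g$ be differentiable. The *force* and the *residual* of an arbitrary sequence $\{x^k\}$ are

$$F^k=\nabla h(x^k)+(1+\delta_k)\nabla g(x^{k+1}),\qquad r^k=\frac{x^k-x^{k+1}}{\alpha_k}-F^k.$$

The sequence is a run of Algorithm 2.1 exactly when all its residuals vanish. Put

$$\ell_k=\max\{\|F^j\|:|t_j-t_k|\le4\}.$$

An index interval $[k',k'']$ has *duration* $t_{k''}-t_{k'}$ and *relative times* $\tau_k=(t_k-t_{k'})/(t_{k''}-t_{k'})$. Its *cost* is $\sum\alpha_k\|r^k\|^2$ and its *activity* is $\sum\alpha_k\ell_k^2$, both summed over $k'\le k<k''$.

## 3. Convergence analysis.

We use two known results. Call a family of triples $(x,\varphi,p)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ *$\eta$-compatible* if any two of them satisfy

$$\|p'-p\|\le\eta\|x'-x\|,\qquad|\varphi'-\varphi-\langle p,x'-x\rangle|\le\eta\|x'-x\|^2.\tag{3.1}$$

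Up to a factor 2, it suffices to check each pair in one order.

**THEOREM 3.1** ([20, 12]). *For an $\eta$-compatible family there is a differentiable $\Phi:\mathbb R^d\to\mathbb R$ with $\operatorname{Lip}(\nabla\Phi)\lesssim\eta$ such that $\Phi(x)=\varphi$ and $\nabla\Phi(x)=p$ for every triple.*

In particular, a function whose gradient is $\eta$-Lipschitz on a convex set can be extended from that set with $\operatorname{Lip}(\nabla\Phi)\lesssim\eta$.

The second result is Wu's bi-Lipschitz embedding of the Grushin plane, written with the standard estimate [4] for its distance.

**THEOREM 3.2** ([22]). *There is a map $\Gamma:\mathbb R^2\to\mathbb R^3$ such that, with $0/0=0$,*

$$\|\Gamma(q,s)-\Gamma(q',s')\|\asymp|q-q'|+\frac{|s-s'|}{|q|+|q'|+|s-s'|^{1/2}}.\tag{3.2}$$

Let $q,q'\ge0$, and denote the left side of (3.2) by $\Delta$. Then

$$|s-s'|^{1/2}\lesssim\Delta+q+q',\tag{3.3}$$

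$$q+q'+|s-s'|^{1/2}\lesssim\Delta\quad\text{if }q'=0\text{ or }q^2+q'^2\lesssim|s-s'|.\tag{3.4}$$

Moreover, for $e>0$ the arch $\gamma(\tau)=\Gamma(\sqrt e\sin\pi\tau,\ s+e\sigma(\tau))$, $0\le\tau\le1$, satisfies

$$\|\gamma(\tau)-\gamma(\tau')\|\asymp\sqrt e\,|\tau-\tau'|.\tag{3.5}$$

Indeed, let $A=\sin(\pi(\tau+\tau')/2)$ and $B=\sin(\pi|\tau-\tau'|/2)\le A$. The fraction in (3.2) equals $\sqrt e\,AB/(2A\sqrt{1-B^2}+\sqrt{AB})$, and this denominator lies in $[A,3A]$.

We begin with sufficiency.

**THEOREM 3.3.** *If (C) holds, then for every problem (1.1) and every bounded run of Algorithm 2.1, the values $f(x^k)$ converge and all accumulation points are stationary.*

*Proof.* Let $M$ bound $|g|$ and the subgradients of $g$ on a ball containing the run. Put $d_k=\|x^{k+1}-x^k\|$ and $c=1-\alpha_0L/2>0$. By the descent lemma and strong convexity of (2.1), iteration $k$ decreases $h+(1+\delta_k)g$ by at least $cd_k^2/\alpha_k$. Hence $E_k=f(x^k)+v_kg(x^k)$ satisfies

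$$\begin{aligned}E_{k+1}-E_k&\le-cd_k^2/\alpha_k+M|u_k|d_k+M|v_{k+1}-v_k|\\&\le-\frac{cd_k^2}{2\alpha_k}+\frac{M^2}{2c}\alpha_ku_k^2+M|v_{k+1}-v_k|.\end{aligned}$$

Thus $E_k$ converges and $\sum d_k^2/\alpha_k<\infty$. The limit of $v_k$ is zero, since otherwise $\sum\alpha_ku_k^2=\infty$. So $f(x^k)$ converges.

The optimality condition for (2.1) gives

$$\operatorname{dist}\big(0,(\nabla h+\partial g+N_D)(x^{k+1})\big)\le3d_k/\alpha_k+M|\delta_k|.$$

Suppose that an accumulation point $\bar x$ is not stationary. By outer semicontinuity, there are $\kappa>0$ and a ball $B$ around $\bar x$ such that $d_k\ge\kappa\alpha_k$ whenever $k$ is large and $x^{k+1}\in B$. Over these $k$, both $\sum\alpha_k$ and $\sum d_k$ are therefore finite. The first fact forces the run to leave $B$ infinitely often. It also returns arbitrarily close to $\bar x$, which contradicts the second. ∎

The main result is the converse.

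**THEOREM 3.4.** *Suppose that $\alpha_k$ is constant, or that*

$$\sum_k(\delta_{k+1}-\delta_k)^2/\alpha_k<\infty.\tag{3.6}$$

*If (C) fails, then there are a problem (1.1) with $D=\mathbb R^{15}$ and a bounded run of Algorithm 2.1 that has a nonstationary accumulation point and along which $f$ does not converge. Here $\operatorname{Lip}(\nabla h)$ can be taken arbitrarily small, $g$ is $C^1$, and under (3.6) $g$ is linear.*

*Consequently, under either hypothesis, each of the two conclusions of Theorem 3.3 holds for all problems and bounded runs if and only if (C) holds.*

Replacing $(\alpha_k,\beta_k,h,g)$ by $(c\alpha_k,c\beta_k,h/c,g/c)$ preserves the iterates. In the proof we may therefore assume that $\alpha_k\le1/4$.

The first lemma makes an approximate run exact by adding five variables that act as a clock. It makes slow motion almost free: moving a bounded distance in time $T$, under zero force, costs $O(1/T)$.

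**LEMMA 3.5.** *Let $h,g:\mathbb R^d\to\mathbb R$, with $\operatorname{Lip}(\nabla h)\le\eta\le1/16$ and $g$ convex and $C^1$. Let $\{x^k\}$ be bounded, with $\sum\alpha_k\|r^k\|^2<\infty$. Suppose that either*

*(i) $\alpha_k\equiv\alpha$, or*

*(ii) $g$ is linear and $\sum\alpha_k\|r^k\|\ell_k<\infty$.*

*Then there are $\Xi:\mathbb R^{d+5}\to\mathbb R$ with $\operatorname{Lip}(\nabla\Xi)\le\eta$ and a bounded run $(\tilde x^k,z^k)$ for the pair $(h+\Xi,g)$ such that $\tilde x^k-x^k\to0$. Along this run, $\Xi$ converges and $\nabla\Xi\to0$.*

*Proof.* Split the indices into consecutive windows $[k_n,k_{n+1}]$ with durations in $[1,2]$.

*Step 1: preparing the residuals.* In case (i), put $\tilde x^k=x^k$, $\tilde r^k=r^k$ and $\omega_k=0$. Let $D_n$ be the largest $\|r^k\|$ in window $n$. Then $\sum D_n^2<\infty$.

In case (ii), let $\rho_n=\sum\alpha_k\|r^k\|$ and $M_n=\sum\alpha_k\sin\pi\tau_k$, summed over $k_n\le k<k_{n+1}$. Then $\sum\rho_n^2<\infty$ and $M_n\ge1/6$. For a vector $c$ with $\|c\|\le2\rho_n$, start at $x^{k_n}$ and generate $\tilde x^k$ with the residuals $\tilde r^k=c\sin(\pi\tau_k)/M_n$.

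The largest value $E$ of $\|\tilde x^k-x^k\|$ in the window satisfies $E\le\|c\|+\rho_n+2\eta E$, so $E\le6\rho_n$. At the end of the window, $\tilde x-x=-c+\Theta(c)$, where $\Theta$ is continuous and $\|\Theta(c)\|\le\rho_n+2\eta E\le2\rho_n$. By Brouwer's theorem, some $c$ makes this difference zero.

Do this in every window. Then $\tilde x^k-x^k\to0$. In window $n$, the new residual has size and Lipschitz constant in $t$ both $\lesssim\rho_n$, and it vanishes at the ends. The speed $\|\tilde x^{k+1}-\tilde x^k\|/\alpha_k$ is at most $\|F^k\|+13\rho_n$. Let $V_n$ be the largest speed in windows $n$ and $n+1$, and set

$$\omega_k=\langle\tilde r^k,\tilde x^{k+1}-\tilde x^k\rangle,\qquad D_n^2=(\rho_n+\rho_{n+1})(\rho_n+\rho_{n+1}+V_n).$$

By (ii), again $\sum D_n^2<\infty$.

*Step 2: the clock.* For small $\theta>0$, define

$$\varrho(t)=\frac2\theta\sum_n\frac{D_n+2^{-n}}{\cosh(\theta^2(t-t_{k_n}))}.$$

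Then $\int\varrho^2<\infty$, $|\varrho'|\le\theta^2\varrho$, $|\varrho''|\le\theta^4\varrho$ and $\varrho(t)\to0$. Also $D_n\le\theta\varrho$ on window $n$. Put

$$Z(t)=\theta^{-1/4}\,\Gamma\Big(\theta^{-1/2}\varrho(t),\int_0^t\varrho^2\Big),\qquad z(t)=\Big(\frac{\varrho(t)}\theta\cos\theta t,\ \frac{\varrho(t)}\theta\sin\theta t,\ \int_t^{t+1}Z\Big).$$

By (3.2), $Z$ has speed $\lesssim\theta^{1/4}\varrho$. Hence $z$ is bounded, $\|z'\|\lesssim\varrho$, and $\|z''\|\lesssim\theta^{1/4}\varrho$ almost everywhere.

For $0<t-s\le1/\theta$, the velocity of the first two coordinates turns by at most $1+O(\theta)$ radians, so

$$\|z(t)-z(s)\|\gtrsim\varrho(s)(t-s).\tag{3.7}$$

For $t-s\ge1/\theta$, we have $\int_s^t\varrho^2\gtrsim(\varrho(s)^2+\varrho(t)^2)/\theta$. Thus (3.4) gives

$$\|z(t)-z(s)\|^2\gtrsim\theta^{-1/2}\int_s^t\varrho^2\gtrsim\theta^{-3/2}\big(\varrho(s)^2+\varrho(t)^2\big).\tag{3.8}$$

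Here we used that averaging moves $Z$ by only $\lesssim\theta^{1/4}\varrho$.

*Step 3: interpolation.* Let $z^k=z(t_k)$ and $b^k=(z^{k+1}-z^k)/\alpha_k$. Consider the triples

$$\Big((\tilde x^k,z^k),\ \sum_{j<k}(\omega_j-\alpha_j\|b^j\|^2),\ (\tilde r^k,-b^k)\Big).$$

Fix $k<l$. Let $T=t_l-t_k$, and let $\Delta$ be the distance between the two points. The remainder in (3.1) is $R_1+R_2$, where

$$R_1=\sum_{j=k}^{l-1}\omega_j-\langle\tilde r^k,\tilde x^l-\tilde x^k\rangle,\qquad R_2=\sum_{j=k}^{l-1}\alpha_j\langle b^k-b^j,b^j\rangle.$$

If $T\le1/\theta$, then $\|b^j-b^k\|\lesssim\theta^{1/4}\varrho(t_k)T$ for $k\le j\le l$, because $\alpha_l\le\alpha_k\le T$. By (3.7),

$$\|b^l-b^k\|\lesssim\theta^{1/4}\Delta,\qquad|R_2|\lesssim\theta^{1/4}\Delta^2.$$

For $T\ge1/\theta$, the same bounds follow from (3.8) and the identity $R_2=\langle b^k,z^l-z^k\rangle-\sum\alpha_j\|b^j\|^2$.

Next, $\|\tilde r^j\|\lesssim\theta\varrho(t_j)$ and $|\omega_j|\lesssim\theta^2\alpha_j\varrho(t_j)^2$. If $T\ge1$, then (3.7) and (3.8) give

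$$\|\tilde r^l-\tilde r^k\|\lesssim\theta\Delta,\qquad|R_1|\lesssim\theta\Delta^2.\tag{3.9}$$

Now let $T<1$. In case (i) we have $T\ge\alpha$, so (3.9) holds with $\theta/\alpha$ in place of $\theta$. In case (ii), with $k$ in window $n$, we have $\|\tilde r^l-\tilde r^k\|\lesssim D_nT$ and

$$|R_1|=\Big|\sum_{j=k}^{l-1}\langle\tilde r^j-\tilde r^k,\tilde x^{j+1}-\tilde x^j\rangle\Big|\lesssim D_n^2T^2,$$

so (3.9) follows from (3.7).

For small $\theta$, Theorem 3.1 therefore provides $\Xi$ with $\operatorname{Lip}(\nabla\Xi)\le\eta$. The prescribed gradients cancel all residuals and tend to zero. The prescribed values are partial sums of an absolutely convergent series. ∎

We next isolate what has to be extracted from the mismatch. During a *stroke*, the iterates move against an additional force $p^k$, whose potential $\varphi_k$ ends higher than it began. From here on, constants in $O(\cdot)$ may depend on $\eta$, but not on $i$ or $k$.

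**DEFINITION 3.6.** An *$\eta$-pump* consists of

- functions $h_0,g$ on $\mathbb R^4$, with $\operatorname{Lip}(\nabla h_0)\le\eta$ and $g$ convex and $C^1$;
- a bounded sequence $\{X^k\}$ with $(h_0+g)(X^k)\to0$, vectors $p^k$, and a constant $K$;
- for each large $i$, an index interval $C_i$, followed immediately by an interval $C_i'$ that has duration in $[5^i,5^i+1]$ and ends before $C_{i+1}$ begins.

Forces and residuals are computed with $\nabla h_0(X^k)+p^k$ in place of $\nabla h(x^k)$. We require the following.

(P1) Each $C_i$ contains finitely many nonoverlapping intervals, called strokes, of duration at least $4^i$. Each stroke has a *gain* $e\in(0,4^{-i}]$, and the gains in $C_i$ sum to a number in $[1-4^{-i},1]$. Outside the strokes, $p^k=0$.

(P2) On each stroke there are numbers $\varphi_k$ such that, for all $k,l$ in it,

$$\|p^k\|\le K\sqrt e\sin\pi\tau_k,\qquad|\varphi_k-e\sigma(\tau_k)|\le Ke\sin^2\pi\tau_k,\tag{3.10}$$

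$$\begin{aligned}\|p^l-p^k\|&\le\eta\|X^l-X^k\|+K\sqrt e\,|\tau_l-\tau_k|,\\|\varphi_l-\varphi_k-\langle p^k,X^l-X^k\rangle|&\le\eta\|X^l-X^k\|^2+Ke|\tau_l-\tau_k|^2.\end{aligned}\tag{3.11}$$

(P3) The residuals vanish outside $\bigcup C_i$, and $C_i$ has cost $O(4^{-i})$.

(P4) Either $\alpha_k$ is constant, or $g$ is linear and $C_i\cup C_i'$ has activity $O(1)$.

**LEMMA 3.7.** *If $\eta$ is small and an $\eta$-pump exists, then there is a counterexample as in Theorem 3.4, with the same $g$ and with $\operatorname{Lip}(\nabla h)\lesssim\eta$.*

*Proof. Step 1: the ascents.* Add variables $Z\in\mathbb R^3$ and $\iota\in\mathbb R$, and let $R$ be large. For a stroke in $C_i$, let $\bar s$ be the sum of the earlier gains in $C_i$. For each $k$ in this stroke, put $q_k=\sqrt e\sin\pi\tau_k$ and $s_k=\bar s+e\sigma(\tau_k)$, and prescribe the triple

$$\big((X^k,\ R\Gamma(q_k,s_k),\ R2^{-i}),\ \ \bar s+\varphi_k,\ \ (p^k,0,0)\big).\tag{3.12}$$

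Also prescribe the *neutral* triples $((X,R\Gamma(0,s),\iota),s,0)$, for all $X$, $s$ and $\iota$.

Two triples from the same stroke are $(\eta+O(1/R))$-compatible, by (3.5) and (3.11). For any other pair, with points at distance $\Delta$, we claim that

$$q+q'+|s-s'|^{1/2}\lesssim\Delta/R.$$

If one triple is neutral, this is (3.4). For different strokes of one $C_i$, the identity $\sin^2\pi\tau=4\sigma(\tau)(1-\sigma(\tau))$ gives $q^2+q'^2\le4|s-s'|$, so (3.4) applies again. For strokes in $C_i$ and $C_j$ with $i\ne j$, we have $q,q'\le2|2^{-i}-2^{-j}|$, and (3.3) completes the claim.

By (3.10), every triple has a gradient of norm at most $Kq$ and a value within $Kq^2$ of $s$. Hence these pairs are $O(1/R)$-compatible. For large $R$, Theorem 3.1 gives an interpolant $\Phi(X,Z,\iota)$ with $\operatorname{Lip}(\nabla\Phi)\lesssim\eta$.

*Step 2: the descents.* Add two more variables, and set $h=h_0+\Psi$ on $\mathbb R^{10}$, where

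$$\Psi=(1-\sigma(\xi_1/R'))\,\Phi(X,Z,\iota)+\sigma(\xi_1/R')\,\sigma(\xi_2/R').$$

Only a bounded convex set of points $(X,Z,\iota)$, independent of $R'$, will be used. Over this set, $\operatorname{Lip}(\nabla h)\lesssim\eta$ for large $R'$. We extend $h$ from there by Theorem 3.1.

We now define an approximate run whose first component is $X^k$. During $C_i$, let $\xi=(0,R')$ and $\iota=R2^{-i}$. Let $Z$ follow (3.12) in the strokes and rest between them. Then $\nabla\Psi=(p^k,0)$. By (3.5) and (P1), the motion of $Z$ adds $O(4^{-i})$ to the cost.

During $C_i'$, perform the following moves. Apart from the exact steps in move 4, each is along a segment at constant speed. Durations are specified up to one step.

1. Move $Z$ to $R\Gamma(0,1)$ in time 1.
2. Move $\xi_1$ to $R'$ in time $4^i$.
3. Move $(Z,\iota)$ to $(R\Gamma(0,0),R2^{-i-1})$ in time $4^i$.
4. Move $\xi_2$ to $R'-2^{-i}$ in time 1. Take exact gradient steps on $\sigma(\xi_2/R')$ until $\xi_2\le2^{-i}$. Then move $\xi_2$ to $0$ in time 1.
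5. Move $\xi_1$ to $0$, and then $\xi_2$ to $R'$, each in time $4^i$.

These variables then rest until $C_{i+1}$.

In moves 2, 3 and 5, and at rest, $\nabla\Psi=0$. This follows from the neutral triples and $\sigma'(0)=\sigma'(1)=0$. In the three moves of duration 1, the speed and $\nabla\Psi$ are $O(2^{-i})$. Hence $C_i'$ has cost $O(4^{-i})$.

The exact steps leave $R'$ and approach $0$ at an exponential rate in $t$. So they take time $O(i)$ and add $O(1)$ to the activity. All the moves thus fit into $C_i'$ for large $i$. We ignore the finitely many other $i$, which affects only finitely many residuals.

The total cost is finite. In the second alternative of (P4), the Cauchy–Schwarz inequality also gives $\sum\alpha_k\|r^k\|\ell_k\le\sum_iO(2^{-i})<\infty$. Lemma 3.5 now yields an exact bounded run in $\mathbb R^{15}$.

In every move 4, some iterate has $\xi_2/R'\in[1/4,3/4]$. There $\partial h/\partial\xi_2$ is bounded away from zero, so the exact run has a nonstationary accumulation point. Finally, $\Psi=1$ in move 2 and $\Psi=0$ in move 5, while $h_0+g\to0$ and $\Xi$ converges. Thus the objective values do not converge. ∎

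It remains to construct pumps. We first treat rapidly varying mismatches. Either some iterate is distinguishable from all its neighbors in time, and it can be given a kick, or the mismatch is locally periodic.

**LEMMA 3.8.** *If $\alpha_k\equiv\alpha$ and $\sum(\delta_{k+1}-\delta_k)^2=\infty$, then an $\eta$-pump exists for every $\eta\in(0,1)$.*

*Proof. Step 1: a recurring pattern.* Put $\delta_k=\delta_0$ for $k<0$, and $a_k=|\delta_{k+1}-\delta_k|$. Fix $\vartheta>1$ with $\vartheta(1-\alpha\eta/2)<1$. Call $k$ a *peak* if $a_k>0$ and $a_j\le\vartheta^{|j-k|}a_k$ for all $j$.

If $a_j>0$, then any $k$ maximizing $\vartheta^{-|j-k|}a_k$ is a peak, and $a_j\le\vartheta^{-|j-k|}a_k$. Therefore $\sum a_k^2$ diverges over the peaks.

The *pattern* of a peak $k$ is the sequence $((\delta_{k+j}-\delta_k)/a_k)_{j\in\mathbb Z}$. It lies in the set

$$\Pi=\{\psi:\ \psi_0=0,\ |\psi_1|=1,\ |\psi_j|\le|j|\vartheta^{|j|}\text{ for all }j\},$$

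which is compact in the product topology. By a finite-cover argument, some $\psi\in\Pi$ has the following property: for each of its neighborhoods, $\sum a_k^2$ diverges over the peaks whose pattern lies in that neighborhood.

*Step 2: the response.* Let $X=(y,w)$, with two further coordinates unused. For $\mu\in[\eta/2,\eta]$ and $\nu=1-\alpha\mu$, take

$$h_0=y+\tfrac\mu2y^2,\qquad g=-y+\tfrac12w_+^2,\qquad y^k=\alpha\sum_{m\ge0}\nu^m\delta_{k-1-m}.$$

The $y$-residual vanishes, and $y^k\to0$. Outside the strokes, let $w^k=0$. Each $p^k$ will have only a $w$-component.

Define $Y_j=\alpha\sum_{m\ge0}\nu^m\psi_{j-1-m}$. Since $\nu\vartheta<1$, the quotient $(y^{k+j}-y^{k+l})/a_k$ tends to $Y_j-Y_l$ as the pattern of $k$ tends to $\psi$. Each difference $Y_j-Y_l$ is a power series in $\nu$. Choosing $\mu$ outside a countable set, we ensure that $Y_j=Y_l$ only if $\psi_{j-m}=\psi_{l-m}$ for all $m\ge1$.

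One of the following then holds:

(a) for some $j_0$, we have $Y_l\ne Y_{j_0}$ for all $l\neq j_0$;

(b) $\psi$ has minimal period $P\ge2$, and $Y_j\ne Y_l$ unless $j\equiv l\pmod P$.

Indeed, if (a) fails, then every left half-line of $\psi$ is periodic. A period of one half-line is a period of any periodic half-line containing it, so $\psi$ is periodic. It is not constant, because $\psi_0\ne\psi_1$.

*Step 3: the strokes.* Given $i$, let $N=\lceil4^i/\alpha\rceil$. To a late peak $k$ with pattern close to $\psi$, we attach a stroke of gain $e=\kappa^2a_k^2$, where $\kappa=\kappa(N)>0$ is small.

In both cases below, $w$ and $p$ are $O(\sqrt e)$ and $\varphi$ is $O(e)$. Take two positions in the stroke at which the values of $Y$ differ. If the pattern is close enough to $\psi$, the corresponding values of $y$ differ by at least $c(N)a_k$, with $c(N)>0$. For small $\kappa$, this gives (3.11) for such pairs. Only the other pairs need to be checked.

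In case (a), use the indices $k+j_0+j$, $-N\le j\le N$, and label them by $j$. For $j\le0$, set $w_j=0$ and $\varphi_j=0$. For $j\ge1$, set

$$w_j=-2\sqrt{e/\eta}\,(1-j/N),\qquad\varphi_j=e.$$

Let $p_0=-w_1/\alpha$, and let all other $p_j$ vanish. Then (3.10) holds, and the residuals are $O(\sqrt e/N)$. Pairs involving $j=0$ are already covered, so only $j<0<l$ is nontrivial in (3.11). If $l\le N/2$, then $\eta|w_l-w_j|^2\ge e$. Otherwise $|\tau_l-\tau_j|\ge1/4$, and $K\ge16$ suffices.

In case (b), let $T(w)=w+\alpha w_+$. We claim that there is a Lipschitz loop $V:[0,1]\to\mathbb R^P$, based at the origin, such that

$$\int_0^1A_j\,dV_j=1\quad\text{for all }j,\qquad\text{where }A_j=\frac{V_j-T(V_{j+1})}\alpha\tag{3.13}$$

and the indices are taken modulo $P$.

Loops can be concatenated, reversed and dilated. Hence the attainable vectors $(\int T(V_{j+1})\,dV_j)_j$ form a linear subspace of $\mathbb R^P$. If $c$ is orthogonal to it, then the form $\sum c_jT(V_{j+1})\,dV_j$ is closed on each open orthant. For $P\ge3$, this gives $c=0$ directly. For $P=2$, it gives $c_0T'(V_1)=c_1T'(V_0)$ in all four quadrants, and again $c=0$. So the subspace is $\mathbb R^P$, which proves the claim. (The nonlinear term of $g$ is needed only for $P=2$. Cycles of length two are similarly special in [2].)

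Use the indices $k+j$, $0\le j\le N$, and set

$$w_j=\sqrt e\,V_j(\tau_j),\qquad p_j=\sqrt e\,A_j(\tau_j),\qquad\varphi_j=e\int_0^{\tau_j}A_j\,dV_j.$$

The functions $V_j$ and $A_j$ are Lipschitz and vanish at $0$ and $1$. Together with (3.13), this gives (3.10). For $j\equiv l\pmod P$, we have $|p_l-p_j|=O(\sqrt e\,|\tau_l-\tau_j|)$, and the remainder in (3.11) is

$$e\int_{\tau_j}^{\tau_l}(A_j-A_j(\tau_j))\,dV_j=O(e|\tau_l-\tau_j|^2).$$

The residual equals

$$\frac{\sqrt e}\alpha\big[T(V_{j+1}(\tau_j))-T(V_{j+1}(\tau_{j+1}))\big]-\delta_{k+j}(w_{j+1})_+,$$

which is $O(\sqrt e/N)$ once $|\delta_{k+j}|\le1/N$.

In both cases, $K$ is independent of $N$, and a stroke costs $O(e/N)$. The gains of the eligible peaks tend to zero and have infinite sum. The sum remains infinite within some residue class of $k$ modulo $2N+1$, where the strokes are disjoint. Start sufficiently late, and take such strokes until their gains total at least $1-4^{-i}$. This defines $C_i$. ∎

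For slowly varying mismatches, we need a consequence of the failure of (C). A *block* is a finite set of consecutive integers.

**LEMMA 3.9.** *Suppose that $c_n\to0$ is not the sum of a square-summable sequence and a sequence of bounded variation. Let $T\ge1$. Then, arbitrarily far out, there are consecutive blocks $B_1,\dots,B_m$, each with at least $T$ elements, whose means $\bar c_j$ satisfy*

$$\sum_{n\in B_j}|c_n-\bar c_j|\le28,\qquad T\le\sum_j\sum_{n\in B_j}(c_n-\bar c_j)^2\le T+1,\qquad\sum_{j<m}|\bar c_{j+1}-\bar c_j|\lesssim T.$$

*Proof.* For a block $B$, let $\Lambda(B)$ and $U(B)$ be the sums of the absolute and of the squared deviations from its mean. Then $U(B)\ge\Lambda(B)^2/|B|$, and $\Lambda(B)\le2\sum_B|c_n-a|$ for every $a$. Work in a tail where $|c_n|\le\varepsilon$, with $\varepsilon$ small.

Partition the tail into blocks $I_j$, each the shortest possible with $\Lambda(I_j)\ge1$. These exist, since otherwise $\{c_n\}$ would be summable. We have

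$$\Lambda(I_j)\le3,\qquad|I_j|\ge1/(2\varepsilon),\qquad U(I_j)\ge1/|I_j|.$$

Let $m_j$ be the mean on $I_j$, and let $d_j=|m_{j+1}-m_j|$. By hypothesis, $\sum(U(I_j)+d_j)=\infty$.

We form a second partition. Let $A_j$ consist of the last $n_j$ elements of $I_j$ and the first $n_j$ elements of $I_{j+1}$, where

$$n_j=\big\lfloor\min\{|I_j|/3,\ |I_{j+1}|/3,\ 8/d_j\}\big\rfloor.$$

The second partition consists of the blocks $A_j$ and the middle parts of the $I_j$ between them. A middle part has $\Lambda\le6$, and its mean is within $9/|I_j|$ of $m_j$. Comparison with the step function with values $m_j$ and $m_{j+1}$ shows that the mean on $A_j$ is within $d_j+3/n_j$ of $m_j$, and that

$$n_jd_j-6\le\Lambda(A_j)\le2(n_jd_j+6)\le28.$$

If $8/d_j$ attains the minimum defining $n_j$, then $n_jd_j\ge7$, so $U(A_j)\ge1/(2n_j)\ge d_j/16$. Otherwise $d_j\le24(1/|I_j|+1/|I_{j+1}|)$. In either case,

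$$d_j\le24\big(U(I_j)+U(I_{j+1})+U(A_j)\big).$$

Now take a long initial range of $j$, and choose the partition with the larger sum of the values $U$. This sum, $U^*$, is arbitrarily large. By the estimates above, the variation of the means in the chosen partition is $\lesssim U^*$.

For small $\varepsilon$, every block has at least $T$ elements and $U\le56\varepsilon\le1$. So the partition contains at least $U^*/(4T)$ disjoint groups of consecutive blocks, each with total $U$ in $[T,T+1]$. In one of these groups, the variation of the means is $\lesssim T$. ∎

The second pump lets $y$ slide back and forth on a line whose slope is the current block mean of the mismatch. A fixed fraction of the work done is stored.

**LEMMA 3.10.** *If (3.6) holds and (C) fails, then for every $\eta>0$ there is an $\eta$-pump with linear $g$.*

*Proof. Step 1: the functions.* By (3.2) and Theorem 3.1, there is $W:\mathbb R^3\to\mathbb R$, with Lipschitz gradient, such that $W(\Gamma(0,s))=s$ and $\nabla W(\Gamma(0,s))=0$ for all $s$. Let $X=(y,z)\in\mathbb R\times\mathbb R^3$ and $z(\theta)=R_0\Gamma(0,\theta)$. Take

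$$g=-y,\qquad h_0=y+yW(z/R_0)+\tfrac\mu2\operatorname{dist}(y,[-28,28])^2.$$

We shall use only $|y|\le28+\sup|\delta_k|/\mu$, and $z$ in the convex hull of the points $z(\theta)$ with $|\theta|\le\sup|\delta_k|$. Choose $\mu$ small and then $R_0$ large, and extend $h_0$ from this set so that $\operatorname{Lip}(\nabla h_0)\le\eta$.

For $|y|\le28$ and $p^k=0$, the force at $(y,z(\theta))$ is $(\theta-\delta_k,0)$. If $y=0$ and $z$ lies on the segment from $z(\theta)$ to $z(\theta')$, it is $(\theta-\delta_k+O(|\theta-\theta'|),0)$.

Outside the intervals $C_i$, keep $z=z(0)$, and let $y$ follow the algorithm exactly, starting from $0$. Then $d_k=\operatorname{dist}(y^k,[-28,28])$ satisfies

$$d_{k+1}\le(1-\alpha_k\mu)d_k+\alpha_k|\delta_k|.$$

So $\mu d_k$ is at most the largest $|\delta_j|$ since this waiting period began, and $d_k\to0$ if we keep waiting.

*Step 2: the blocks.* Fix a large $i$, and let $N=4^i$. Below, $o(1)$ denotes quantities that tend to zero as the start of $C_i$ is postponed, with $i$ fixed. We start late enough to make them as small as needed.

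Split the indices into windows with durations in $[N,N+1]$. Let $\bar\delta_n$ be the first value of $\delta_k$ in window $n$. By (3.6) and the Cauchy–Schwarz inequality, $|\delta_k-\bar\delta_n|\le\varepsilon_n$ on that window, endpoints included, where $\sum\varepsilon_n^2<\infty$.

Since (C) fails, Lemma 3.9 applies to $c_n=N\bar\delta_n$. Use it with $T=8N$. Put $\theta_j=\bar c_j/N$, and $u_n=\bar\delta_n-\theta_j$ for $n\in B_j$. Then

$$N\sum_{n\in B_j}|u_n|\le28,\qquad8\le N\sum_nu_n^2\le9,\qquad\sum_j|\theta_{j+1}-\theta_j|\lesssim1.\tag{3.14}$$

Let $n(j)$ be the first element of $B_j$. Comparing it with each of the first $T$ elements and averaging, we obtain

$$u_{n(j)}^2\le\frac2T\sum_{B_j}u_n^2+2T\sum_{B_j}\varepsilon_n^2.$$

Therefore

$$N\sum_ju_{n(j)}^2=O(1/N)+o(1).\tag{3.15}$$

*Step 3: the motion.* Begin $C_i$ with the window preceding $B_1$, in which $X$ moves at constant speed to $(0,z(\theta_1))$. The force there is $o(1)$, and the cost is $O(1/N)+o(1)$.

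In the first half of window $n(j)$, keep $y=0$ and move $z$ linearly from $z(\theta_{j-1})$ to $z(\theta_j)$, with $\theta_0=\theta_1$. In the second half, move $y$ linearly to $\frac34Nu_{n(j)}$. The force in this window is

$$O\big(|u_{n(j)}|+\varepsilon_{n(j)}+|\theta_j-\theta_{j-1}|\big).$$

The residual obeys the same bound plus $O(|\theta_j-\theta_{j-1}|^{1/2}/N)$. By (3.14), (3.15) and $\max|\theta_j|=o(1)$, all these windows together cost $O(1/N)+o(1)$.

In every other window $n\in B_j$, keep $z=z(\theta_j)$. Define $y^k$, $\varphi_k$ and the $y$-component of $p^k$ by evaluating the following functions at $\tau_k$:

$$p(\tau)=\tfrac12u_n\sin^2\pi\tau,\qquad y(\tau)=y(0)+N\int_0^\tau(u_n-p),\qquad\varphi(\tau)=\int_0^\tau p\,dy.$$

The other components of $p^k$ vanish. Over the window, $y$ increases by $\frac34Nu_n$. Hence $|y|\le28$ by (3.14), and $y$ returns to $0$ at the end of each block.

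If $u_n\ne0$, this window is a stroke with gain $e=\varphi(1)=\frac5{32}Nu_n^2$. The bounds (3.10) and (3.11) hold with an absolute $K$, the remainder being $\int_{\tau_k}^{\tau_l}(p-p(\tau_k))\,dy$. Moreover,

$$(y^{k+1}-y^k)/\alpha_k=u_n-p(\tau_k)+O(|u_n|/N).$$

So the force is $O(|u_n|+\varepsilon_n)$, and the residual is $O(|u_n|/N+\varepsilon_n)$. These windows together cost $O(N^{-2})+o(1)$.

Each gain is $o(1)$. By (3.14) and (3.15), the available gains total more than $1$. Stop as soon as their sum reaches $1-4^{-i}$. End $C_i$ with one window in which $X$ moves at constant speed to $(0,z(0))$; it has the same bounds as the opening window.

This proves (P1)–(P3). The force bounds and (3.14) show that $C_i$ has activity $O(1)$, and the force on $C_i'$ is $o(1)$. Thus (P4) holds. Finally, $(h_0+g)(X^k)\to0$, because $z^k\to z(0)$ and $\operatorname{dist}(y^k,[-28,28])\to0$. ∎

*Proof of Theorem 3.4.* If (3.6) holds, use Lemma 3.10. Otherwise the stepsize is constant and $\sum(\delta_{k+1}-\delta_k)^2=\infty$, so Lemma 3.8 applies. In both cases there are $\eta$-pumps for all small $\eta$, and Lemma 3.7 completes the proof. ∎

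Failure of (C) is often easy to detect. Suppose that each of some disjoint blocks $I_j$ contains a set on which $\delta_k\ge a_j>0$ and a set on which $\delta_k\le-a_j$, both with $\sum\alpha_k\ge T_j$. If $\delta=u+v$, then either $v$ varies by at least $a_j$ on $I_j$, or $|u_k|\ge a_j/2$ on one of the two sets. Hence (C) implies

$$\sum_j\min\{a_j,\ a_j^2T_j\}<\infty.\tag{3.16}$$

**COROLLARY 3.11.** *For any stepsizes satisfying (2.2), the conclusions of Theorem 3.3 hold for $\delta_k=1/\log(t_k+3)$. Both fail, on some problem with linear $g$, for the smaller mismatch*

$$\delta_k=\frac{\sin\log(t_k+3)}{\log(t_k+3)}.$$

*For a constant stepsize and $\delta_k=(k+2)^{-a}\sin((k+2)^b)$, where $a>0$ and $0<b<1$, they hold for all problems if and only if $a>\min\{b,1/2\}$.*

*Proof.* The first sequence is monotone. The second satisfies (3.6), because its derivative in $t$ is $O(1/t)$. It violates (3.16), with $a_j$ of order $1/j$ and $T_j$ growing exponentially.

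The third is square-summable if $a>1/2$, and has bounded variation if $a>b$. Otherwise it violates (3.16), with $a_j$ of order $j^{-a/b}$ and $T_j$ of order $j^{1/b-1}$. ∎

When $\alpha_k\to0$, the second sequence satisfies all the parameter conditions of [17, Theorem 3.3]. So the assumption there that the stationary values are nowhere dense cannot be dropped.

*Remark 3.12.* For vanishing stepsizes, (3.6) cannot simply be omitted from Theorem 3.4. Take $\alpha_k=\alpha_0/(k+1)$ and $\delta_k=(-1)^k/\sqrt{\log(k+3)}$. Then (3.16) fails for $I_j=\{2j,2j+1\}$. Nevertheless, all accumulation points of a bounded run are stationary, by the following version of the argument in [9].

Let $Q$ be the intersection of $D$ with a closed ball whose interior contains the closure of the run. The steps are $O(\alpha_k)$, and for $y\in Q$ the optimality condition for (2.1) gives

$$\|x^{k+1}-y\|^2\le(1+L\alpha_k)\|x^k-y\|^2-2\alpha_k(f(x^k)-f(y))-2\alpha_k\delta_k(g(x^k)-g(y))+O(\alpha_k^2).$$

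Over two consecutive steps, the terms containing $\delta$ cancel up to $O(\alpha_k^2)$. Let $M(x)=\min_{y\in Q}\{f(y)+L\|y-x\|^2\}$, whose minimizer $y(x)$ is Lipschitz in $x$. Taking $y=y(x^k)$ yields

$$M(x^{k+2})\le M(x^k)-2L^2\alpha_k\|x^k-y(x^k)\|^2+O(\alpha_k^2).$$

Thus $\sum\alpha_k\|x^k-y(x^k)\|^2<\infty$. This norm changes by $O(\alpha_k)$ per step, so it tends to zero. Every accumulation point is therefore a fixed point of $y(\cdot)$, and hence stationary.

## 4. Concluding remarks.

With a constant stepsize, the proximal parameter may differ from the stepsize by a square-summable term plus a vanishing term of bounded variation. Any other vanishing mismatch destroys, on some problem, both stationarity of accumulation points and convergence of the objective values.

For vanishing stepsizes, the criterion has been proved exact only under (3.6). Remark 3.12 shows that a criterion for all sequences would also have to account for cancellation over short times. No attempt has been made to reduce the dimension 15.
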